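# Hanging Pictures on Continued Fractions: A CoFrNet Ladder Needs Quadratic Depth to Isolate an Interaction Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

CoFrNets are sums of ladders, which are continued fractions with unit numerators and affine partial denominators, and they are interpreted through their power series. Their representation theorem writes a product of $k$ features as a difference of two fractions of depth at most $k$, but those fractions have affine numerators. We show that ladders pay a quadratic price. Expand at a baseline where no denominator vanishes. If a linear combination of two ladders is nonzero and all its terms contain $k\ge2$ given features, then the two depths sum to more than $2k^2/3$, for any real weights. One explicit ladder comes within a factor $5/4$ of our bound. We also show that the interaction patterns of single ladders are exactly the union-closed families, and that at depth $d$ they are generated by interactions of order below $\sqrt{3d}$. The proof extends the quadratic lower bound for the picture-hanging puzzle to words whose letters are arbitrary linear forms. The results concern exact vanishing of coefficients and do not cover arbitrary sums of three or more ladders.

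## 1 Introduction

> Hang a picture from two nails so that it falls when either nail is pulled out.

Spivak posed this puzzle, paraphrased here, in 1997 [16]. The solution winds the wire along the commutator $xyx^{-1}y^{-1}$. A product of features behaves like such a picture, since it drops to zero when any one feature is removed. For continued fraction networks this resemblance turns out to be an exact correspondence.

The CoFrNets of Puri et al. [14] are linear combinations of *ladders* $a_0+\frac{1}{a_1+}\cdots\frac{1}{a_d}$, with each $a_j$ affine in the input. Their power series coefficients serve as attributions for features and interactions. The variant CoFrNet-DL associates a ladder of depth $k$ with interactions of order $k$. The Representation Theorem of [14] also suggests a linear relation between depth and order. It rests on Euler's identity

$$\frac{1}{1+}\,\frac{-x_1}{1+x_1+}\cdots\frac{-x_k}{1+x_k}=1+x_1+x_1x_2+\dots+x_1\cdots x_k. \tag{1}$$

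Two fractions of depths $k$ and $k-1$ thus differ by $x_1\cdots x_k$, which gives a compact representation of sparse polynomials.

However, the numerators in (1) depend on the input, and those of the architecture do not. We ask how much of the construction survives for ladders. We make the task easier by accepting any nonzero power series divisible by $x_1\cdots x_k$. For ladders whose denominators are nonzero at the baseline, we prove the following.

- **Lower bound.** One or two ladders need total depth greater than $2k^2/3$ for this task when $k\ge2$. The weights may be dense and unbounded, and the input dimension is arbitrary (Theorem 2).
- **Matching construction.** One ladder of depth less than $k^2$ suffices, with all denominators in $[1/2,2]$ on the cube. Our two bounds differ by a factor of at most $5/4$, and they agree for $k=2,3$ (Theorem 2).
- **Interaction patterns.** A family of nonempty feature sets is the family of interactions of some ladder if and only if it is closed under unions. At depth $d\ge1$, the terms with fewer than $\sqrt{3d}$ distinct features generate all interactions and determine the function (Theorem 3).

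In summary, the order of interaction that a ladder can isolate exactly grows as the square root of its depth. Exactness matters, because approximation with unrestricted weights is possible at subquadratic depth (Proposition 2).

## 2 Related Work

**Continued Fraction Networks.** Work following [14] has used ladders in generative models [5], reparametrized them to avoid poles [13], and given approximation guarantees for related architectures [17]. To our knowledge, it contains no lower bound relating depth to interaction order. Puri et al. contrast their model with LassoNet [10], where a feature can enter an interaction only if it also enters alone. Theorem 3 shows that ladders obey a weaker hierarchy of the same kind.

**Picture-Hanging.** Demaine et al. [4] survey the puzzle and describe Taylor's solution for $k$ nails, a balanced commutator of length about $k^2$. The closest earlier result is that of Gartside and Greenwood [8], who determined the minimal length and showed this solution to be optimal. Fulek and Avvakumov [7] later gave a weaker bound.

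These results count letters of a free group, each belonging to one nail. A rung of a ladder can read all features at once, and the features in one rung commute, so the results do not apply here. Indeed, the optimal lengths $10$ and $16$ for three and four nails drop to $8$ and at most $14$. Our constructions adapt Taylor's commutator and Wästlund's product construction [18].

Our words lie deep in the lower central series, where linear bounds on length are known [9]. That property alone cannot give a quadratic bound, since the $k$-th term contains nontrivial words of length $O(k^{1.45})$ [6].

**Products of Small Matrices.** Ladders are special algebraic branching programs of width two. Such programs cannot compute every polynomial exactly [1], but their limits simulate formulas [2]. Proposition 2 uses a degeneration in the style of [2]. Lemma 1(a) is a case of Cohn's normal form for elementary matrices [3]. Our lower bound combines the Magnus expansion [11], Lazard elimination [15], and the rank method of Nisan [12]. Its new ingredients are Lemmas 2–4.

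## 3 Preliminaries

Let $x\in\mathbb R^p$ and let $a_0,\dots,a_d$ be real affine functions of $x$. The ladder of *depth* $d$ is $f=t_0$, where

$$t_d=a_d,\qquad t_j=a_j+1/t_{j+1}\quad(0\le j<d).$$

We call $t_1,\dots,t_d$ its *denominators*. We place the baseline at the origin and call the ladder *regular* if no denominator vanishes there. Regularity and depth are preserved when we set a feature to zero or add an affine function. They are also preserved when we multiply by $\alpha\neq0$, which replaces $a_j$ by $\alpha^{(-1)^j}a_j$.

The implementation in [14] clips denominators of magnitude below $\epsilon$. If no denominator equals $0$ or $\pm\epsilon$ at the baseline, the topmost clipped level has locally constant output. The clipped ladder then agrees near the baseline with a regular ladder of no greater depth, so our lower bounds apply to it too.

The *support* of a monomial is its set of features, and the support of a vector is its set of nonzero coordinates. An *interaction* of $f$ is the support of a monomial of degree at least two in its power series. Its *order* is its cardinality, so an interaction of order one is a nonlinear main effect. A power series *isolates* a set $T$ if it is nonzero and divisible by $\prod_{i\in T}x_i$.

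Our lower bound is expressed through

$$P(k)=1+\sum_{j=1}^k2^{\lceil\log_2j\rceil}.$$

Summing gives, for $m\ge1$,

$$P(k)=2^mk-\frac{4^m-4}{3}\qquad(2^{m-1}\le k\le2^m). \tag{2}$$

This is the linear interpolant of $(2k^2+4)/3$ at the powers of two. By convexity, $P(k)\ge(2k^2+4)/3$ for $k\geq1$.

## 4 Ladders as Words

We first translate ladders into group theory, and then use the translation to read off and to build interactions.

**Words.** Let $G$ be the free product of copies of the additive group of linear forms in $x$, with one copy for each *color* $c\in\mathbb R$. Its elements are products of *syllables* $(\ell)_c$, subject only to $(\ell)_c(\ell')_c=(\ell+\ell')_c$ and $(0)_c=1$. Each $w\in G$ has a unique *reduced* expression, with nonzero forms and distinct adjacent colors. Its number of syllables is $|w|$. Setting $x_i=0$ defines an endomorphism $\pi_i$ of $G$.

Put $\xi_c=(1,c)^\top$, $\xi_\infty=(0,1)^\top$ and $E_c=\xi_c\,(-c,1)$. Since $E_c^2=0$, the rule $M((\ell)_c)=I+\ell E_c$ defines a homomorphism $M:G\to SL_2(\mathbb R[x])$. Let $F_w$ be the first entry of $M(w)\xi_\infty$ divided by the second. Then $F_w$ is analytic at the origin, $F_w(0)=0$, and $F_w|_{x_i=0}=F_{\pi_iw}$.

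We have $E_c\xi_{c'}=(c'-c)\xi_c$ and $E_c\xi_\infty=\xi_c$. Hence, for reduced $w=(\ell_1)_{c_1}\cdots(\ell_n)_{c_n}$ with $n\geq1$ and any $c\in\mathbb R\cup\{\infty\}$ other than $c_n$,

$$M(w)\xi_c=\gamma\,\ell_1\cdots\ell_n\,\xi_{c_1}+\text{terms of lower degree},\qquad\gamma\ne0. \tag{3}$$

**Lemma 1.**

(a) *If $F_w=F_{w'}$, then $w=w'$.*

(b) *The regular ladders of depth $d$ with $f(0)=0$ compute exactly the functions $F_w$ with $w=(\ell_0)_{c_0}\cdots(\ell_d)_{c_d}$, where $c_0=0$, adjacent colors differ, and the forms may be zero.*

(c) *If $d\ge1$ and the colors alternate between $0$ and $-1$, the ladder can be chosen with every denominator equal to $1$ at the origin.*

*Proof.* (a) The hypothesis says that the first entry of $M(w'^{-1}w)\xi_\infty$ is zero. By (3), $w'^{-1}w=1$.

(b) Let matrices act by Möbius transformations. Write $a_j=b_j+\lambda_j$ with $b_j$ constant and $\lambda_j$ linear, and put

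$$U(\lambda)=\begin{pmatrix}1&\lambda\\0&1\end{pmatrix},\qquad B_j=\begin{pmatrix}b_j&1\\1&0\end{pmatrix},\qquad C_j=B_0\cdots B_{j-1}.$$

Since $C_{d+1}\cdot\infty=f(0)=0$,

$$f=\prod_{j=0}^d\bigl(U(\lambda_j)B_j\bigr)\cdot\infty=\prod_{j=0}^d\bigl(C_jU(\lambda_j)C_j^{-1}\bigr)\cdot0.$$

For $j\le d$, the matrix $C_j$ sends the finite number $t_j(0)$ to $0$, so $C_j\cdot\infty\ne0$. Its first column is therefore $\rho_j\xi_{c_j}$ with $\rho_j\ne0$ and $c_j\in\mathbb R$, and

$$C_jU(\lambda_j)C_j^{-1}=I+(-1)^j\rho_j^2\lambda_jE_{c_j}.$$

Thus $f=F_w$ with $\ell_j=(-1)^j\rho_j^2\lambda_j$ and $c_0=0$. Adjacent colors differ because $C_{j+1}\cdot\infty=C_j\cdot b_j\ne C_j\cdot\infty$.

Conversely, given the colors, choose the $b_j$ successively so that $C_j\cdot b_j=1/c_{j+1}$ for $j<d$ and $C_d\cdot b_d=0$. Each target differs from $C_j\cdot\infty=1/c_j$, so this is possible. The numbers $C_j^{-1}\cdot0$, $j\le d$, are finite and satisfy the recursion for $t_j(0)$. Hence the ladder is regular, and we solve for $\lambda_j$ from $\ell_j$.

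(c) Take $b_0=-1$, $b_d=1$, all other $b_j=0$, and $\lambda_j=(-1)^j\ell_j$. The first columns of $C_0,\dots,C_d$ alternate between $\xi_0$ and $-\xi_{-1}$. ∎

**Reading Off Interactions.** Write $w=(\ell_0)_0\,v$, where $\ell_0$ may be zero and the reduced word $v$ does not begin with color $0$. Then $F_w=\ell_0+F_v$. Let $S(w)$ be the set of features occurring in $v$. The following result is proved in Appendix A.

**Proposition 1.** *Every interaction of $F_w$ is contained in $S(w)$. If $S(w)$ is nonempty, it is itself an interaction.*

**Building Interactions.** Call $w$ *Brunnian on* $T$ if $w\ne1$ and $\pi_iw=1$ for all $i\in T$. By Lemma 1(a), this holds exactly when $F_w$ isolates $T$.

We construct a Brunnian word $u_T$ that uses only the features in $T$. Its colors alternate, starting with $0$ and ending with $-1$. For one, two and three features, its forms are

$$(x,\,x),\qquad(x,\,y,\,-x,\,-y),\qquad(x,\,y,\,z,\,-y,\,-x,\,y,\,-z,\,-y).$$

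Each collapses when one of its features is set to zero.

For $k=|T|\ge4$, split $T$ into parts of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$, with words $u$ and $v$. Every $\pi_i$ with $i\in T$ kills $uvu^{-1}v^{-1}$. The last syllable of $v$ merges with the first of $u^{-1}$. Conjugating moves the final syllable to the front, where it merges with the first of $u$. Both merged forms are nonzero, because $u$ and $v$ use disjoint features. Let $u_T$ be the result. Its length $n_k$ satisfies

$$n_1=2,\quad n_2=4,\quad n_3=8,\quad n_k=2n_{\lfloor k/2\rfloor}+2n_{\lceil k/2\rceil}-2\quad(k\ge4). \tag{4}$$

## 5 Quadratic Depth

We now show that these words are nearly the shortest possible (Theorem 2). There are three steps: i) a nonzero Lie polynomial involving $k$ features can be cut in at least $P(k)$ ways, ii) the lowest term in the expansion of a Brunnian word is such a polynomial, and iii) its cuts index triangular matrices whose ranks are bounded by the length of the word.

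To distinguish them from words in $G$, we call noncommutative monomials *strings*.

**Definition 1.** A *Lie polynomial* is a real linear combination of letters and their iterated brackets $[u,v]=uv-vu$. It is *multihomogeneous* if its strings are rearrangements of one another. Every multihomogeneous component of a Lie polynomial is a Lie polynomial.

**Definition 2.** Give each letter $a$ a vector $\deg a\in\mathbb Z_{\ge0}^p$, possibly zero, and extend $\deg$ additively to strings. For a nonzero multihomogeneous Lie polynomial $\Lambda$, let $\deg\Lambda$ be the common degree of its strings, and put

$$\operatorname{Pos}_\Lambda(a)=\{\deg u:\ uav\text{ is a string of }\Lambda\text{ for some }v\},$$

$$\operatorname{Cut}(\Lambda)=\bigcup_a\{m+e:\ m\in\operatorname{Pos}_\Lambda(a),\ e\in\mathbb Z^p,\ 0\le e\le\deg a\}.$$

The inequality is coordinatewise. A cut may fall inside a letter, which is what lets us handle dense weights.

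**Theorem 1** (Magnus; see [11, Chapter 5]). *Let $\mu$ be the homomorphism from a free group to noncommutative real power series that sends each generator $y$ to $1+Z_y$. If $W\ne1$, then $\mu(W)\ne1$, and the shortest strings of $\mu(W)-1$, with their coefficients, form a Lie polynomial.*

In Lemmas 2 and 3, $\Lambda$ is a nonzero multihomogeneous Lie polynomial and $k$ is the size of the support of $\deg\Lambda$.

**Lemma 2.** *There are a letter $a$ of $\Lambda$, whose degree has support size $s$, and vectors $g_1,\dots,g_r\in\mathbb Z_{\ge0}^p$ such that:*

(a) *$s2^r\ge k$;*

(b) *each $g_j$ has a nonzero coordinate outside the supports of $\deg a,g_1,\dots,g_{j-1}$;*

(c) *all subset sums of $g_1,\dots,g_r$ lie in $\operatorname{Pos}_\Lambda(a)$.*

*Proof.* We use induction on the length of the strings. If only one letter $a$ occurs, then $\Lambda$ is a multiple of $a$, and $r=0$ works.

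Otherwise, let $b$ be an occurring letter whose degree has the smallest support size. For $a\ne b$ put $a^{(0)}=a$ and $a^{(j+1)}=[b,a^{(j)}]$. The Lie algebra generated by these elements is stable under bracketing with $b$. Together with $\mathbb Rb$, it therefore spans all Lie polynomials. Since the string $b$ does not occur in $\Lambda$, we can write $\Lambda$ as a Lie polynomial $\tilde\Lambda$ in the $a^{(j)}$. We keep only the components of $\tilde\Lambda$ that contain each original letter as often as $\Lambda$ does.

Regard the $a^{(j)}$ as new letters of degree $\deg a+j\deg b$. Let $\Lambda'$ be a nonzero multihomogeneous component of $\tilde\Lambda$. It has shorter strings, and $\deg\Lambda'=\deg\Lambda$. We claim that

$$m\in\operatorname{Pos}_{\Lambda'}(a^{(j)})\quad\Longrightarrow\quad m,\ m+j\deg b\in\operatorname{Pos}_\Lambda(a). \tag{5}$$

Take a string $a_1^{(j_1)}\cdots a_q^{(j_q)}$ of $\Lambda'$ whose $l$-th letter witnesses $m$. Encode each string $b^{i_0}a_1b^{i_1}\cdots a_qb^{i_q}$ by the commutative monomial $y_0^{i_0}\cdots y_q^{i_q}$. Bracketing $a_t$ with $b$ corresponds to multiplying by $z_t=y_{t-1}-y_t$. So the part of $\Lambda$ consisting of such strings is encoded by a polynomial $\phi(z_1,\dots,z_q)$ whose coefficients are coefficients of $\tilde\Lambda$. In particular, $\phi$ contains $z_1^{j_1}\cdots z_q^{j_q}$.

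Fix $0\le t\le q$ and set $y_t=0$. Then $z_1,\dots,z_t$ are an invertible linear change of $y_0,\dots,y_{t-1}$, and $z_{t+1},\dots,z_q$ are an invertible linear change of $y_{t+1},\dots,y_q$. These changes preserve the degree in each group of variables. Hence $\Lambda$ contains a string with

$$i_t=0,\qquad i_0+\dots+i_{t-1}=j_1+\dots+j_t.$$

For $t=l-1$, the letter $a_l$ is preceded by $j_1+\dots+j_{l-1}$ copies of $b$. For $t=l$, it is preceded by $j_l$ more. This proves (5).

Apply the induction hypothesis to $\Lambda'$, obtaining a letter $a^{(j)}$ and vectors $g_1,\dots,g_r$. If $\deg a^{(j)}$ and $\deg a$ have the same support, then $a$ and the same vectors work, by (5). Otherwise, put $j\deg b$ at the front of the list. Condition (b) still holds, and (c) follows from (5). By the choice of $b$, the support of $\deg a^{(j)}$ is at most twice as large as that of $\deg a$. The list has grown by one, so (a) holds too. ∎

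**Lemma 3.** $|\operatorname{Cut}(\Lambda)|\ge P(k)$.

*Proof.* We use induction on $k$. For $k=0$ there is one cut. For $k\ge1$, take the data of Lemma 2, so that $s\ge1$.

The $g_j$ and the $s$ unit vectors in the support of $\deg a$ are linearly independent. Their subset sums are thus $2^{r+s}$ distinct cuts. Choose $i$ in the support of $\deg a$, and set coordinate $i$ to zero in the degree of every letter. This maps $\operatorname{Cut}(\Lambda)$ onto the cut set for the new degrees, and it identifies those $2^{r+s}$ cuts in pairs. Therefore

$$|\operatorname{Cut}(\Lambda)|\ge P(k-1)+2^{r+s-1}.$$

The last term is a power of two and is at least $s2^r\ge k$. So it is at least $2^{\lceil\log_2k\rceil}$. ∎

**Lemma 4.** *If $w\in G$ is Brunnian on a set $T$ of $k\ge2$ features, then $|w|\ge P(k)$.*

*Proof.* Let $w=(\ell_1)_{c_1}\cdots(\ell_N)_{c_N}$ be reduced. Let $h_t\in\mathbb R^p$ be the coefficient vector of $\ell_1+\dots+\ell_t$, with $h_0=0$. Summing the forms is a homomorphism on $G$, so two different maps $\pi_i$ kill $h_N$. Hence $h_N=0$.

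*Passing to a free group.* In the free group on symbols $\langle h,c\rangle$, put

$$\Omega(w)=\prod_{t=1}^N\langle h_{t-1},c_t\rangle\langle h_t,c_t\rangle^{-1}.$$

This formula is unchanged by merging adjacent syllables of one color or deleting a zero syllable, so $\Omega$ is well defined on $G$. Let $\pi_i$ send $\langle h,c\rangle$ to $\langle\pi_ih,c\rangle$. Then $\pi_i\Omega(w)=\Omega(\pi_iw)=1$ for $i\in T$. On the other hand $\Omega(w)\ne1$, since $h_{t-1}\ne h_t$ and adjacent colors differ. Both properties pass to the conjugate

$$W=\prod_{t=1}^N\langle h_t,c_t\rangle^{-1}\langle h_t,c_{t+1}\rangle,\qquad c_{N+1}=c_1. \tag{6}$$

Let $N_c$ be the number of the $2N$ symbols in (6) that have color $c$.

Let $\Lambda_0$ be the Lie polynomial that Theorem 1 associates with $W$, in the letters $Z_{h,c}$, and let $n$ be the length of its strings. By (6), $W$ is a nontrivial word in the elements $\langle h,c_1\rangle^{-1}\langle h,c\rangle$ with $c\ne c_1$. Their expansions begin $1+Z_{h,c}-Z_{h,c_1}$, and these differences are linearly independent. Applying Theorem 1 to that word and substituting shows that $\Lambda_0$ is a polynomial in the differences $Z_{h,c}-Z_{h,c_1}$.

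*Taking moments.* Introduce letters $X_{e,c}$ of degree $e\in\mathbb Z_{\ge0}^p$, and write $g^e=\prod_ig_i^{e_i}$ with $0^0=1$. For a series $\Phi$ in finitely many of the $Z_{h,c}$, define

$$\Phi[X_{e_1,\gamma_1}\cdots X_{e_q,\gamma_q}]=\sum_{g_1,\dots,g_q\in\mathbb R^p}g_1^{e_1}\cdots g_q^{e_q}\cdot\bigl(\text{coefficient of }Z_{g_1,\gamma_1}\cdots Z_{g_q,\gamma_q}\text{ in }\Phi\bigr).$$

For nonempty strings $X$, the numbers $\kappa(X)=\mu(W)[X]$ have five properties.

1. They vanish on all strings shorter than $n$, but not on all strings of length $n$. The second statement holds because monomials span the functions on a finite set of points.

2. The sum of $\kappa(X)X$ over the distinct rearrangements of a string of length $n$ is a Lie polynomial. It is a multihomogeneous component of the image of $\Lambda_0$ under the linear substitution $Z_{h,c}\mapsto\sum_eh^eX_{e,c}$, where $e$ ranges over the degrees of the letters of that string.

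3. If $\kappa(X)\ne0$, the support of $\deg X$ contains $T$. For if it misses $i\in T$, then $\kappa(X)$ is unchanged when $W$ is replaced by $\pi_iW=1$.

4. For strings of length $n$, we have $\sum_c\kappa(uX_{e,c}v)=0$, because $\Lambda_0$ is a polynomial in the differences above.

5. For each color $c$, the matrix with rows $(u,e)$, columns $(e',v)$ and entries $\kappa(uX_{e+e',c}v)$ has rank at most $N_c$.

To see property 5, note that a marked letter in a string of $\mu(W)$ comes from one of the $2N$ factors. Splitting at the marked letter turns $1+Z$ into $1\otimes1$, and $(1+Z)^{-1}$ into $-(1+Z)^{-1}\otimes(1+Z)^{-1}$. So each factor $\langle g_\sigma,c\rangle^{\pm1}$ of (6) has series $A_\sigma,B_\sigma$ such that

$$\kappa(uX_{e+e',c}v)=\sum_{\sigma\text{ of color }c}\bigl(g_\sigma^{e}A_\sigma[u]\bigr)\bigl(g_\sigma^{e'}B_\sigma[v]\bigr).$$

Each summand has rank at most one.

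*Counting cuts.* Among strings of length $n$ with $\kappa\ne0$, choose one whose degree $\nu$ is lexicographically least. Let $\Lambda$ be its Lie polynomial from property 2. By property 3 and Lemma 3, $|\operatorname{Cut}(\Lambda)|\ge P(k)$.

For each cut $m$, fix strings $u_m,v_m$ and vectors $e_m,e'_m\ge0$ such that $m=\deg u_m+e_m$ and $u_mX_{e_m+e'_m,c}v_m$ is a string of $\Lambda$ for some $c$. Put

$$\mathcal S_c=\{m:\ \kappa(u_mX_{e_m+e'_m,c}v_m)\ne0\}.$$

By property 4, every cut lies in at least two of the sets $\mathcal S_c$.

Consider the matrix with entries $\kappa(u_mX_{e_m+e'_{m'},c}v_{m'})$ for $m,m'\in\mathcal S_c$. Its diagonal entries are nonzero. The string in entry $(m,m')$ has length $n+|u_m|-|u_{m'}|$ and degree $\nu+m-m'$. By the minimality of $n$ and $\nu$, the entry is zero whenever $(|u_m|,m)$ precedes $(|u_{m'}|,m')$ lexicographically. The matrix is therefore triangular and nonsingular, and property 5 gives $|\mathcal S_c|\le N_c$. Summing over colors,

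$$2P(k)\le\sum_c|\mathcal S_c|\le\sum_cN_c=2N.\qquad∎$$

**Theorem 2** (Depth Theorem). *Let $T$ be a set of $k\ge2$ features.*

(a) *Let $f,g$ be regular ladders of depths $d,d'$. If $\alpha f+\beta g+a$ isolates $T$ for some $\alpha,\beta\in\mathbb R$ and affine $a$, then*

$$d+d'\ \ge\ P(k)-1\ >\ \tfrac23k^2.$$

*In particular, a single regular ladder that isolates $T$ has depth at least $P(k)-1$.*

(b) *Some ladder of depth $n_k-1\le\min\{k^2-1,\ \tfrac54(P(k)-1)\}$ isolates $T$, uses no other features, and has all denominators in $[1/2,2]$ on $[-1,1]^p$.*

*Proof.* (a) Absorb $\alpha$, $\beta$ and $a$ into the ladders, treating the zero function as a ladder of depth zero. Then $f-g$ isolates $T$. After subtracting a common constant, $f(0)=g(0)=0$. Write $f=F_w$ and $g=F_{w'}$ as in Lemma 1(b).

By Lemma 1(a), $w\ne w'$, while $\pi_iw=\pi_iw'$ for $i\in T$. So $w'^{-1}w$ is Brunnian on $T$. It has at most $d+d'+1$ syllables, because the two initial syllables of color $0$ merge. Now apply Lemma 4.

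(b) Apply Lemma 1(c) to $u_T$, and replace $x$ by $\eta x$ for a small $\eta>0$. Continuity gives the bound on the denominators. Induction in (4) gives $n_k\le k^2$ for $k\ge2$. By (2),

$$P(k)=2P(\lfloor k/2\rfloor)+2P(\lceil k/2\rceil)-4\qquad(k\ge4).$$

A second induction, starting from $k=2,3$, then gives $n_k\le\frac54P(k)-1$. ∎

**Theorem 3** (Hierarchy Theorem). *Let $f$ be a regular ladder of depth $d\ge1$.*

(a) *The interactions of $f$ are closed under unions. Conversely, every union-closed family of nonempty feature sets is the family of interactions of a ladder with all denominators in $[1/2,2]$ on $[-1,1]^p$.*

(b) *Every inclusion-minimal interaction of $f$ has order less than $\sqrt{3d/2}$. Every interaction of $f$ is a union of interactions of order less than $\sqrt{3d}$.*

(c) *If a regular ladder $g$ of depth at most $d$ has the same coefficient as $f$ on every monomial with fewer than $\sqrt{3d}$ distinct features, then $g=f$ as functions.*

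*Proof.* (a) Let $T,T'$ be interactions, and set all features outside $T\cup T'$ to zero. By Proposition 1, the resulting word has $S(w)=T\cup T'$, and this set is an interaction.

For the converse, let $w$ be the product of the $u_T$ over the family. The product is reduced as written. Each feature of $u_T$ occurs after its first syllable: this is clear for $|T|=1$, and otherwise the forms of $u_T$ sum to zero. Setting the features outside a nonempty set $R$ to zero leaves the word $\prod_{T\subseteq R}u_T$, whose set $S$ is $\bigcup_{T\subseteq R}T$. By Proposition 1, $R$ is an interaction exactly when it equals this union, that is, when it belongs to the family. Apply Lemma 1(c) and rescale as before. The empty family is realized by a constant.

(b) Interactions of order one satisfy both bounds. Let $R$ be a minimal interaction with $|R|\ge2$, and set the other features to zero. Then $f$ minus the affine part of its series isolates $R$, so $d>\frac23|R|^2$.

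Next, let $i$ belong to an interaction $T$. Choose a minimal interaction $R$ subject to $i\in R\subseteq T$, and set the other features to zero. Then $f-f|_{x_i=0}-\partial_if(0)\,x_i$ isolates $R$. If $|R|\ge2$, Theorem 2 gives $2d>\frac23|R|^2$. These sets $R$ cover $T$.

(c) Suppose $f\ne g$, and let $R$ be a minimal support of a monomial of $f-g$. Then $|R|\ge\sqrt{3d}>1$. With the other features set to zero, $f-g$ isolates $R$. Theorem 2 gives $|R|<\sqrt{3d}$, a contradiction. ∎

**Remark.** By Theorem 2(b), the square roots in Theorem 3 are optimal up to constant factors. They fail for the fractions of the Representation Theorem. In (1), which has depth $k$, the feature $x_k$ appears only at order $k$.

**Networks with Many Ladders.** Fix any number of regular ladders of depth at most $d$. For output weights outside a finite union of hyperplanes, every interaction of every ladder survives in their linear combination. Theorem 3(b) then holds for the whole network, whatever its width. Only exact cancellation between ladders can defeat it.

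**Approximating Sparse Polynomials.** The lower bound does not extend to limits of ladders. The following is proved in Appendix B.

**Proposition 2.** *For $k=3^m$, the monomial $x_1\cdots x_k$ is a limit, uniformly on compact sets, of rational functions computed by regular ladders of depth at most $6^m\le k^{1.64}$. No bounds on their weights or denominators are claimed.*

## 6 Examples

Since the results are exact, we illustrate them with examples that can be checked by hand.

### 6.1 Two and Three Features

For two features the construction gives, before rescaling,

$$x-1+\cfrac{1}{-y+\cfrac{1}{-x+\cfrac{1}{1+y}}}=\frac{xy\,(xy+x-y-2)}{1+xy+xy^2}.$$

For three features it gives

$$(a_0,\dots,a_7)=(x-1,\,-y,\,z,\,y,\,-x,\,-y,\,-z,\,1+y).$$

Setting any feature to zero collapses this ladder to $0$, by repeated use of the rule that three consecutive entries $a,0,a'$ act as the single entry $a+a'$. By Theorem 2, the depths $3$ and $7$ are optimal among regular ladders.

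### 6.2 Higher Orders

Table 1 compares our bounds with the two fractions from (1).

**Table 1.** Total depth for isolating $k$ features.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 16 |
|---|---|---|---|---|---|---|---|---|
| Two fractions with affine numerators [14] | 3 | 5 | 7 | 9 | 11 | 13 | 15 | 31 |
| Lower bound, one or two regular ladders | 3 | 7 | 11 | 19 | 27 | 35 | 43 | 171 |
| Construction, one ladder | 3 | 7 | 13 | 21 | 29 | 41 | 53 | 213 |

## 7 Discussion

We have determined, within a factor $5/4$, the depth at which one or two regular ladders can isolate an interaction. It is quadratic in the order, whereas affine numerators make it linear. For interpretation, a ladder of depth $d$ may display interactions of every order, but its coefficients of order at least $\sqrt{3d}$ are determined by those of lower order.

Three questions remain open. The first is the exact depth for $k\ge4$, which we expect to be $n_k-1$. The second is the best exponent in Proposition 2.

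The third is the effect of cancellation among many ladders, which can lower the depth of each. Split $k$ features into $m$ equal groups of size at least two, with Brunnian words $u_1,\dots,u_m$ from Section 4, and consider

$$\sum_{J\subseteq\{1,\dots,m\}}(-1)^{|J|}F_{\prod_{j\in J}u_j}.$$

Its terms cancel in pairs when any of the $k$ features is zero. It is nonzero, since by Proposition 1 exactly one term has the full interaction. Thus $2^m$ ladders of depth below $k^2/m$ isolate $k$ features. We do not know whether this tradeoff is optimal. Our argument stops at two ladders because equality of two ladders is an identity in $G$, while a longer linear relation need not be.

## A Proof of Proposition 1

The first claim follows from $F_w=\ell_0+F_v$. For the second, let $v=(\ell_1)_{c_1}\cdots(\ell_N)_{c_N}$ be reduced, with $N\ge1$ and $c_1\ne0$. Put $S=S(w)$ and $D=\prod_{i\in S}\partial_i^2$. It suffices to show that $DF_v\not\equiv0$.

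Let $n$ be the least index such that $\ell_1,\dots,\ell_n$ together involve all of $S$. Write $v=v'(\ell_n)_{c_n}v''$, and let $g$ be the ratio of the entries of $M(v')\xi_{c_n}$. Some feature of $S$ is absent from $v'$, so $Dg=0$.

The matrix $M((\ell_n)_{c_n})$ fixes $\xi_{c_n}$, and all our matrices have determinant one. Hence

$$F_v-g=\frac{\det\bigl(M(v'')\xi_\infty,\ \xi_{c_n}\bigr)}{\bigl(M(v)\xi_\infty\bigr)_2\,\bigl(M(v')\xi_{c_n}\bigr)_2}.$$

By (3) and $c_1\neq0$, the top-degree parts of these three polynomials are nonzero multiples of $\ell_{n+1}\cdots\ell_N$, of $\ell_1\cdots\ell_N$ and of $\ell_1\cdots\ell_{n-1}$. This includes the cases where a product is empty. So, as $\tau\to\infty$, the function $\tau^{2n-1}(F_v-g)(\tau x)$ tends to a nonzero multiple of

$$R(x)=\frac{1}{\ell_1^2\cdots\ell_{n-1}^2\,\ell_n}.$$

The function is rational in $(1/\tau,x)$, so its derivatives in $x$ also converge wherever all the $\ell_j$ are nonzero. It remains to show that $DR\not\equiv0$.

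Fix such a point, and change the signs of the $\ell_j$ so that they are positive there. This changes $R$ by at most a sign. Near that point,

$$R(x)=\int_{(0,\infty)^n}s_1\cdots s_{n-1}\,e^{-\sum_js_j\ell_j(x)}\,ds.$$

Applying $D$ multiplies the integrand by $\prod_{i\in S}\bigl(\sum_js_j\,\partial_i\ell_j\bigr)^2$. Every feature of $S$ occurs in some $\ell_j$ with $j\le n$, so this factor is positive almost everywhere. Hence $DR>0$ near the point. ∎

## B Proof of Proposition 2

Let $\mathcal C_n$ be the closure of $\{M(w):|w|\le n\}$ among matrices of polynomials of degree at most $n$. Multiples of the $E_c$ are dense among real nilpotent $2\times2$ matrices. So $\mathcal C_n$ is invariant under conjugation by constant matrices. Also $\mathcal C_n\mathcal C_{n'}\subseteq\mathcal C_{n+n'}$.

Suppose that $U(f),U(g),U(h)\in\mathcal C_n$ for polynomials $f,g,h$. By conjugation we may rescale their arguments and transpose them. For a real parameter $\tau>0$, put

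$$K=U(\tau g)\,U(\tau^{-3}h)^\top\,U(-\tau g)\,U(-\tau^{-3}h)^\top=\begin{pmatrix}1+\tau^{-2}gh+\tau^{-4}g^2h^2&-\tau^{-1}g^2h\\ \tau^{-5}gh^2&1-\tau^{-2}gh\end{pmatrix}.$$

Multiplying out gives

$$U(\tau^2f)\,K\,U(-\tau^2f)=U(-2fgh)+O(\tau^{-1})\qquad(\tau\to\infty).$$

Hence $U(fgh)\in\mathcal C_{6n}$. Since $U(x_i)\in\mathcal C_1$, induction gives $U(x_1\cdots x_k)\in\mathcal C_{6^m}$ for $k=3^m$.

Choose words $w$ with $|w|\le6^m$ and $M(w)\to U(x_1\cdots x_k)$. The entries of $M(w)\xi_\infty$ tend to $x_1\cdots x_k$ and $1$, so $F_w\to x_1\cdots x_k$ uniformly on compact sets. After prefixing a zero syllable of color $0$ if necessary, Lemma 1(b) realizes each $F_w$ by a regular ladder of depth at most $6^m$. ∎
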